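# Norm regularization selects the physical solution in variational physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational physics-informed neural networks (VPINNs) are trained on the weak form of a differential equation. Nonlinear evolution equations often have many weak solutions, so a small test loss does not tell us which one has been learned. We prove that the $L^2$ norm of the network, the quantity behind Koopman-based generalization bounds, removes this ambiguity when it is used as a regularizer with a short look-ahead time. For scalar conservation laws with an arbitrary $C^1$ flux in any dimension, near-minimizers converge to the Kruzhkov entropy solution. For Hamilton–Jacobi equations with a nonconvex Hamiltonian, they recover the viscosity solution with a first-order error that is uniform in time. For the Navier–Stokes equations with any finite-energy datum, they converge strongly to the set of Leray–Hopf solutions. We use no entropy residual, no artificial viscosity, no bound on derivatives of the network, and no smoothness of the solution. For conservation laws, we also give a finite-sample error bound that does not depend on the architecture. The results establish a variational form of Dafermos' maximal dissipation principle beyond the formation of singularities.

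## 1 Introduction

Physics-informed neural networks (PINNs) approximate the solution of a differential equation by minimizing its residual [26]. VPINNs integrate the residual against test functions [17]. The derivatives can then be moved from the network to the test functions, which makes VPINNs natural candidates for shocks and other singular solutions.

Hashimoto and Iwata [13] used this transfer to study the generalization of VPINNs for nonlinear operators, without the stability assumptions of earlier work such as [23]. They estimate the Rademacher complexity of the weak residual by the $L^2$ norm of the network. They then bound this norm with Koopman operators [14] and use the result as a regularizer.

Such an estimate concerns the loss and does not identify the solution. Conservation laws and Hamilton–Jacobi equations have many weak solutions, and so do the three-dimensional Navier–Stokes equations [4]. All of them have zero variational loss. Strong-form residual minimization can also miss an admissible shock [11]. The usual remedy is to write an admissibility condition into the loss [9, 25]. For example, weak PINNs [9] maximize over Kruzhkov's entropies and over an adversarial test function.

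Selection by minimizing an entropy is an old idea. Dafermos [6] proposed that the physical solution is the one whose total entropy decreases fastest, and verified this for piecewise smooth solutions of one-dimensional scalar laws. See [28] for recent developments. Brenier [3] minimized the time integral of the entropy over weak solutions and derived a concave dual problem. He showed that it recovers smooth solutions for short times and, for the one-dimensional Burgers equation, the entropy solution at the final time. Vorotnikov [29] introduced decaying time weights, interpreted them as a "rough" Dafermos criterion, and recovered strong solutions on their interval of existence. Related dual problems are analyzed for incompressible fluids in [1] and solved numerically for the Burgers equation in [18]. Discounted energies also select semiflows among solutions that are already dissipative [2]. To our knowledge, apart from the Burgers equation, it was not known what Brenier's minimization selects once the solution is singular.

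In this paper, we answer this question for three basic classes of equations, and thereby determine what a norm-regularized VPINN learns. The regularizer is a time-weighted $L^2$ norm with a look-ahead time $\epsilon$. We can make $\epsilon$ small by training on short windows of length $\tau$, or by discounting the future in a single problem. Our results are as follows.

- **Scalar conservation laws.** The networks converge to the entropy solution as $\epsilon\to0$, in every dimension and without convexity of the flux. For data of bounded variation, the error is $O(\epsilon^{1/4})$ in general and $O(\tau^{1/2})$ for short windows and $C^2$ fluxes (Theorems 7 and 8).
- **Navier–Stokes equations.** The networks converge strongly in $L^2$ to the set of Leray–Hopf solutions (Theorem 9).
- **Hamilton–Jacobi equations.** With short windows, the viscosity solution is recovered with error $O(d\tau)$, uniformly in time and without convexity of the Hamiltonian (Theorem 10).
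- **Finite samples.** For conservation laws in a fixed dimension, polynomially many random test functions suffice, whatever the architecture (Theorem 11).

The dual problem and the time weights are taken from [3, 29]. The main new observation concerns the Lagrange multiplier of the weak residual. After rescaling, it is close to the network in $L^2$, and it obeys dissipation inequalities that do not appear in the loss.

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Q=(0,\tau)\times\mathbb T^d$, and $Q_T=(0,T)\times\mathbb T^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T^d)$, $\|\cdot\|_1$ for the norm of $L^1(\mathbb T^d)$, and $\|\cdot\|_Q$, $\|\cdot\|_{Q_T}$ for space-time $L^2$ norms. The spatial gradient is $\nabla$, and $\bar\nabla=(\partial_t,\nabla)$. Hessians are measured in the operator norm, and $\mathrm{TV}$ is the total variation. We denote by $G_r$ the spatial convolution with the Gaussian of covariance $r^2I$.

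## 2 Preliminaries

This section collects the classical results that we use.

### 2.1 Admissible solutions

Let $f\in C^1(\mathbb R,\mathbb R^d)$ with $|f'|\le L$. Put $F(v)=(v,f(v))$ and $\Phi(v,c)=\operatorname{sgn}(v-c)(F(v)-F(c))$.

**Proposition 1** ([19]; [7, Chapter 6]). *For $u_0\in L^\infty(\mathbb T^d)$, there is a unique bounded $u_*\in C([0,\infty),L^1)$ with $u_*(0)=u_0$ such that*
$$\int\Phi(u_*,c)\cdot\bar\nabla\chi\ge0\qquad\text{for all }c\in\mathbb R\text{ and }0\le\chi\in C_c^\infty((0,\infty)\times\mathbb T^d).$$
*The map $u_0\mapsto u_*(t)$ is an $L^1$ contraction, commutes with translations, and does not increase the $L^\infty$ norm. Moreover, $\|u_*(t+s,\cdot+y)-u_*(t)\|_1\le(Ls+|y|)\mathrm{TV}(u_0)$.*

The function $u_*$ is the *entropy solution* of $\partial_tu+\operatorname{div}f(u)=0$.

For continuous $H$ and Lipschitz $U_0$, the equation $\partial_tU+H(\nabla U)=0$ has a unique *viscosity solution* $U_*$ [5]. Classical solutions are viscosity solutions, and two viscosity solutions that are ordered initially remain ordered.

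Let $\nu>0$ and let $u_0\in L^2(\mathbb T^d,\mathbb R^d)$ be divergence-free. A *Leray–Hopf solution* of the Navier–Stokes equations is a divergence-free $u\in L^2(0,T;H^1)$ such that
$$\langle u_0,\phi(0)\rangle+\int_{Q_T}\big[u\cdot(\partial_t+\nu\Delta)\phi+u\otimes u:\nabla\phi\big]=0,\tag{1}$$
$$\int_0^T\Big[\nu\chi\|\nabla u\|^2-\frac{\chi'}2\|u\|^2\Big]dt\le\frac{\chi(0)}2\|u_0\|^2\tag{2}$$
for all smooth divergence-free $\phi$ and all smooth $\chi(t)\ge0$ that vanish at $T$. Condition (2) is the energy inequality, from time $0$ and from almost every later time. In particular, it gives $u\in L^\infty(0,T;L^2)$. We denote the set of these solutions by $\mathrm{LH}(u_0)$.

### 2.2 Concave integral functionals

We write $\partial g$ for the superdifferential of a concave function $g$. The next statement combines the subdifferential formula for integral functionals [27] with the sum and chain rules of convex analysis [10, Chapter I].

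**Proposition 2.** *Let $g(t,\xi)$ be continuous on $[0,\tau]\times\mathbb R^{1+d}$ and concave in $\xi$, with $|g|\le C(1+|\xi|^2)$. Then $\varphi\mapsto\int_Qg(t,\bar\nabla\varphi)$ is continuous on $H^1(Q)$. Let $A$ be concave and Fréchet differentiable on $H^1(Q)$, and let $\varphi$ maximize $A(\varphi)+\int_Qg(t,\bar\nabla\varphi)$. Then there is $M\in L^2(Q,\mathbb R^{1+d})$ such that $M\in\partial_\xi g(t,\bar\nabla\varphi)$ a.e. and*
$$A'(\varphi)\zeta+\int_QM\cdot\bar\nabla\zeta=0\qquad\text{for all }\zeta\in H^1(Q).$$

We also use Danskin's formula [15, Section D.4.4]. If $g$ is the minimum of a compact family of affine functions, then $\partial g(\xi)$ is the convex hull of the gradients of those that attain the minimum at $\xi$.

## 3 Problem setting

We consider $\mathcal D(u)=\partial_tu+\operatorname{div}f(u)-\nu\Delta u$ for $\mathbb R^m$-valued $u$. The equation is posed in a closed subspace $\mathcal H\subseteq L^2(\mathbb T^d,\mathbb R^m)$ with orthogonal projection $\Pi$. There are three cases.

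- **(CL)** $m=1$, $\nu=0$, $\mathcal H=L^2$, and $f\in C^1(\mathbb R,\mathbb R^d)$ with $f(0)=0$ and $|f'|\le L$.
- **(NS)** $m=d$, $\nu>0$, $f(v)=v\otimes v$, and $\mathcal H$ consists of the divergence-free fields.
- **(HJ)** $m=d$, $\nu=0$, $f(v)=H(v)I$ with $H\in C_c^2(\mathbb R^d)$, and $\mathcal H$ consists of the gradients. Here $u$ represents $\nabla U$.

The global bounds on $f$ and $H$ do not restrict the equations that we can solve. An entropy solution with bounded datum, or a viscosity solution with Lipschitz datum, depends on the nonlinearity only on a bounded set. We may modify the nonlinearity elsewhere.

Let $X=L^2(Q,\mathbb R^m)\times L^2(\mathbb T^d,\mathbb R^m)$. A pair $(u,b)\in X$ stands for a function on one time window and its terminal value. For an initial datum $a\in L^2$ and a test function $\varphi\in C^\infty(\bar Q,\mathbb R^m)$, the weak residual is
$$\begin{aligned}R_a(u,b;\varphi)={}&\langle b,\varphi(\tau)\rangle-\langle a,\Pi\varphi(0)\rangle\\&-\int_Q\big[u\cdot(\partial_t+\nu\Delta)\Pi\varphi+f(u):\nabla\Pi\varphi-u\cdot(I-\Pi)\varphi\big].\end{aligned}$$
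If $u$ is smooth, $b=u(\tau)$, and $\varphi=\Pi\varphi$, this equals the usual VPINN residual $\int_Q\mathcal D(u)\cdot\varphi+\langle u(0)-a,\varphi(0)\rangle$. Test functions with $\Pi\varphi=0$ impose $u(t),b\in\mathcal H$.

Let $W\in C^\infty([0,\tau])$ satisfy $W(0)=1$, $W>0$, and $w:=-W'>0$. The regularizer and its *look-ahead time* are
$$J(u,b)=\frac12\int_0^\tau w\|u\|^2dt+\frac{W(\tau)}2\|b\|^2,\qquad\epsilon=\max_{[0,\tau]}\frac Ww.$$

**Example 1.** The *flat weight* $W=1-t/(2\tau)$ gives $J=\frac1{4\tau}\|u\|_Q^2+\frac14\|b\|^2$ and $\epsilon=2\tau$. The *discounted weight* $W=e^{-t/\epsilon}$ has look-ahead time $\epsilon$ for every $\tau$, so one window may cover the whole time interval.

For test functions $p_1,\dots,p_N$ and $\lambda>0$, the training objective is
$$\mathcal L_a(u,b)=\frac1{2\lambda N}\sum_{n=1}^NR_a(u,b;p_n)^2+J(u,b).\tag{3}$$
Up to the factor $\lambda$, this is the mean squared VPINN loss plus $\lambda J$. It contains no derivative of $u$.

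**Definition 3.** A pair $(u,b)$ is a *$\delta$-minimizer* if $\mathcal L_a(u,b)\le\inf_X\mathcal L_a+\delta$. A network $u_\theta$ is a $\delta$-minimizer if $(u_\theta,u_\theta(\tau))$ is.

The number $\delta$ covers both the approximation error and the optimization error. The objective is continuous on $X$, and the pairs $(u,u(\tau))$ with $u$ continuous are dense in $X$. Hence $\delta$-minimizers exist for every $\delta>0$ in any universal class, such as tanh networks of unrestricted width [22].

**Definition 4.** Fix $T=K\tau$ with $K\in\mathbb N$, a datum $u_0$, and test functions $p_1,p_2,\dots$ whose span is dense in $C^\infty(\bar Q,\mathbb R^m)$. Let $N_j\to\infty$, $\lambda_jN_j\to0$, and $\delta_j\to0$. For each $j$, choose $K$ networks in succession, each a $\delta_j$-minimizer of (3) with $N=N_j$ and $\lambda=\lambda_j$. The first has datum $u_0$, and the datum of each later one is the terminal value of its predecessor. Let $u^j$ be their concatenation on $Q_T$. We call $(u^j)$ a *training sequence*.

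## 4 Selection theorems and error bounds

Without the term $J$, every weak solution would be a limit of trained networks. We first describe the effect of $J$ on one window and then treat the three equations. All proofs are in Appendix A.

### 4.1 Least-norm sequences and the multiplier

Following Brenier [3], we introduce the dual functional and its value,
$$D_a(\varphi)=\inf_{(u,b)\in X}\big[J(u,b)-R_a(u,b;\varphi)\big],\qquad V(a)=\sup_\varphi D_a(\varphi).$$
We also put $\Gamma_a(u,b;\varphi)=J(u,b)-R_a(u,b;\varphi)-D_a(\varphi)\ge0$.

A sequence $(u_j,b_j)$ is an *approximate solution* for $a$ if $R_a(u_j,b_j;\varphi)\to0$ for every $\varphi$. Since $\Gamma_a\ge0$, every approximate solution satisfies
$$\liminf_jJ(u_j,b_j)\ge V(a).\tag{4}$$
We call it a *least-norm sequence* if $J(u_j,b_j)\to V(a)$.

**Proposition 5.** *In all three cases, the following hold.*

*(i) $V$ is finite and continuous on $L^2$. For every choice of $\lambda$ and of the test functions, $\inf_X\mathcal L_a\le V(a)$.*

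*(ii) Let $a_j\to a$ in $L^2$, and take the parameters of Definition 4. Then any sequence of $\delta_j$-minimizers of $\mathcal L_{a_j}$ is a least-norm sequence for $a$.*

*(iii) There is $Sa\in L^2$ such that $b_j\to Sa$ strongly for every least-norm sequence for $a$. For every $\varphi$ and $(u,b)$, with $\beta=\varphi(\tau)/W(\tau)$,*
$$\frac{W(\tau)}2\|b-\beta\|^2\le\Gamma_a(u,b;\varphi),\qquad\frac{W(\tau)}2\|Sa-\beta\|^2\le V(a)-D_a(\varphi).\tag{5}$$

By induction, a training sequence restricted to $(k\tau,(k+1)\tau)$ is a least-norm sequence for $S^ku_0$.

One might expect the admissible solution to be the minimizer. This is false, so the theorems below cannot be proved by checking its optimality.

**Example 2.** Take (CL) with $d=1$, $f(v)=v^2/2$ on $[-2,2]$, the flat weight, and $\tau\le1/4$. Let $u_0=-\operatorname{sgn}x$ on $(-\frac12,\frac12)$. The entropy solution has a standing shock at $0$. In the wedge $|x|<t/2$, replace it by increasingly fine oscillations between $\pm\sqrt2$ with mean $0$, and take the terminal value to be $0$ there. The mean flux in the wedge is $1$, so the Rankine–Hugoniot conditions hold and we obtain an approximate solution. The first term of $J$ increases by $\tau/8$ and the second decreases by $\tau/4$. Thus $J(u_*,u_*(\tau))>V(u_0)$.

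We control least-norm sequences through the rescaled multiplier $\psi=\Pi\varphi/W$.

**Lemma 6.** *Assume (CL) or (NS). Let $(u_j,b_j)$ be a least-norm sequence for $a$, let $\varphi$ be a test function, and put $\psi=\Pi\varphi/W$. For every smooth $\chi:[0,\tau]\to[0,1]$,*
$$\begin{aligned}\limsup_j\int_0^\tau\Big[\chi\Big(\frac{\|u_j-\psi\|^2}{2\epsilon}+\nu\|\nabla\psi\|^2\Big)&-\frac{\chi'}2\big(\|u_j\|^2-\|u_j-\psi\|^2\big)\Big]dt\\&\le\frac{\chi(0)}2\|a\|^2-\frac{\chi(\tau)}2\|Sa\|^2+\frac{V(a)-D_a(\varphi)}{W(\tau)}.\end{aligned}$$
*In particular, $\|Sa\|\le\|a\|$.*

For nearly optimal multipliers, the right-hand sides telescope over the windows. The network is therefore within $O(\sqrt\epsilon)$ of $\psi$ on all of $Q_T$, regardless of the number of windows.

### 4.2 Scalar conservation laws

We begin with a formal computation. Suppose that $\varphi=W\psi$ is optimal and that the infimum defining $D_a(\varphi)$ is attained at a weak solution $u$. At each point, $u$ then minimizes $v\mapsto\frac w2(v-\psi)^2+WF(v)\cdot\bar\nabla\psi$. Comparing with $v=\psi$, we see that $Z=F(\psi)-F(u)$ satisfies
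$$\partial_t\psi+\operatorname{div}f(\psi)=\bar\nabla\cdot Z,\qquad Z\cdot\bar\nabla\psi\ge\frac{(u-\psi)^2}{2\epsilon}.$$
Thus $\psi$ solves the conservation law with a degenerate diffusion, similar to streamline diffusion [16]. The inequality holds pointwise, so this diffusion dissipates every convex entropy, although only the quadratic entropy is penalized. A rigorous version gives the following theorem.

**Theorem 7.** *Assume (CL) and $u_0\in L^\infty$. Let $u_*$ be the entropy solution, and put*
$$\omega(r)=\sup\big\{\|u_*(t+s,\cdot+y)-u_*(t)\|_1:\ 0\le t\le T,\ 0\le s\le r,\ |y|\le r\big\}.$$
*For every window length, weight, training sequence, and $0<r\le T$,*
$$\limsup_j\frac1T\|u^j-u_*\|_{L^1(Q_T)}\le2\omega(r)+C_d(1+L)\|u_0\|\frac{\sqrt{\epsilon T}}r,$$
*where $C_d$ depends only on $d$. In particular, the left-hand side tends to $0$ as $\epsilon\to0$. It is $O(\epsilon^{1/4})$ if $\mathrm{TV}(u_0)<\infty$.*

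A single entropy inequality characterizes the entropy solution of the Burgers equation [8]. For nonconvex fluxes, it admits nonclassical shocks [21]. Theorem 7 shows that minimizing a single entropy excludes them. With one window and the discounted weight, it is a global variational principle: the approximate solutions of least discounted $L^2$ norm converge to Kruzhkov's solution as the discount rate grows.

For short windows, the map $S$ has more structure and the rate improves.

**Theorem 8.** *Assume (CL). Then $S$ commutes with translations, and $\|Sa-S\tilde a\|_1\le\|a-\tilde a\|_1$ for all $a,\tilde a\in L^2$. If also $f\in C^2$, $|f''|\le\Lambda$, and $u_0\in L^\infty$, then for all $k$,*
$$\|S^ku_0-u_*(k\tau)\|_1\le2\Lambda\|u_0\|_\infty\mathrm{TV}(u_0)\,(\tau+\epsilon)\sqrt{dk}.$$

For the flat weight and $t=k\tau$, the bound is $6\Lambda\|u_0\|_\infty\mathrm{TV}(u_0)\sqrt{d\,t\,\tau}$. This has the order of Kuznetsov's estimate for monotone schemes [20].

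### 4.3 Navier–Stokes equations

When $\nu>0$, Lemma 6 bounds $\nabla\psi$, although nothing bounds the gradient of the network. This provides the compactness needed for the convection term.

**Theorem 9.** *Assume (NS), and let $u_0\in\mathcal H$ and $T>0$. Take any sequence of window lengths and weights with look-ahead times $\epsilon_i\to0$. For each $i$, let $(u^{i,j})_j$ be a training sequence. Then*
$$\lim_{i\to\infty}\limsup_{j\to\infty}\ \inf_{u\in\mathrm{LH}(u_0)}\|u^{i,j}-u\|_{Q_T}=0.$$

There is no restriction on the dimension, the viscosity, or the size of the datum. Whenever the Leray–Hopf solution is unique, for example if $d=2$, the networks converge to it. Earlier variational constructions of Leray–Hopf solutions [12, 24] include the Dirichlet energy in the functional. Here the $H^1$ regularity and the energy inequality both result from minimizing an $L^2$ norm.

### 4.4 Hamilton–Jacobi equations

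In case (HJ) with $d\ge2$, the function $|u|^2$ is in general not an entropy, and Lemma 6 is unavailable. We show instead that least-norm sequences obey a comparison principle with classical solutions whose Hessian is at most of order $1/\epsilon$.

**Theorem 10.** *Assume (HJ) with $|\nabla^2H|\le\Lambda$. Let $U_0$ be $L_0$-Lipschitz, and let $(u^j)$ be a training sequence for $u_0=\nabla U_0$. Put $U^j(t)=U_0-\int_0^tH(u^j(s))\,ds$. For every $k\le K$ and every probability density $p$ on $\mathbb T^d$,*
$$\limsup_j\Big|\int_{\mathbb T^d}\big(U^j(k\tau)-U_*(k\tau)\big)\,p\,dx\Big|\le2\Lambda L_0^2(\tau+3d\epsilon).$$

Equivalently, every weak-$*$ limit point of $U^j(k\tau)$ is within this distance of $U_*(k\tau)$ in $L^\infty$. For the flat weight, the bound is at most $14d\Lambda L_0^2\tau$. It does not depend on time and is linear in the dimension.

### 4.5 Application to finitely many collocation points

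We now make the limit $j\to\infty$ quantitative for conservation laws, using translates of a bump function as in [13]. Let $p$ be a smooth probability density supported in the unit ball of $\mathbb R^{1+d}$. For $z\in\mathbb R\times\mathbb T^d$, let $p_z=h^{-d-1}p((\cdot-z)/h)$, periodized in space.

We use the flat weight and set $b_0=u_0$. For $k=0,\dots,K-1$, we draw fresh independent uniform points $z_1,\dots,z_N\in[-1,2]\times\mathbb T^d$. We take any network $u_{\theta_k}$ that is a $\delta$-minimizer of (3) with test functions $p_{z_n}$ and datum $G_\ell b_k$, and we put $b_{k+1}=u_{\theta_k}(\tau)$.

**Theorem 11.** *Assume (CL), $f\in C^2$ with bounded $f''$, and $u_0\in L^\infty$ with $\mathrm{TV}(u_0)<\infty$. There are $C,\tau_0>0$, depending only on $d,T,f,u_0,p$, with the following property. If $\tau=T/K\le\tau_0$, $0<\ell\le\tau^2$, and*
$$h\le\ell^{22},\qquad N\ge\ell^{-5}h^{-d-3},\qquad\lambda\le\ell^5,\qquad\delta\le\ell^2,$$
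*then, with probability at least $1-T\ell/\tau$,*
$$\max_{k\le K}\|b_k-u_*(k\tau)\|_1\le C\sqrt\tau.$$

The width, depth, weights, and derivatives of the networks do not enter the bound. The smoothing $G_\ell$ only provides a quantitative regularity bound for the datum. It plays no part in the selection, since $\ell$ may be arbitrarily small and Theorems 7–10 do not use it.

## 5 Conclusion and limitation

We showed that regularizing a VPINN by its $L^2$ norm selects entropy solutions, Leray–Hopf solutions, and viscosity solutions as the look-ahead time tends to zero. The norm that controls the generalization of the weak residual can therefore also replace the admissibility condition.

Our results concern near-minimizers, and we do not prove that a gradient method finds them. We penalize the norm itself, and the proofs do not cover its upper bound in terms of the weight matrices. The exponents in Theorem 11 are not optimized, and Theorems 7, 9, and 10 are asymptotic in $j$. For a single discounted window, the factor $1/W(\tau)$ in Lemma 6 is exponentially large, which favors short windows in computations. Boundary conditions and general hyperbolic systems are not covered.

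# Appendix

## A Proofs

### Proof of Proposition 5

(i) The function $V$ is a supremum of affine functions of $a$, and $V(a)\ge D_a(0)=0$. It is therefore continuous as soon as it is bounded above on bounded sets.

In cases (CL) and (NS), let $\psi=\Pi\varphi/W$. Then $\int_{\mathbb T^d}f(\psi):\nabla\psi\,dx=0$. Inserting $(u,b)=(\psi,\psi(\tau))$ and integrating by parts gives
$$D_a(\varphi)\le\langle a,\psi(0)\rangle-\frac12\|\psi(0)\|^2-\nu\int_0^\tau W\|\nabla\psi\|^2dt\le\frac12\|a\|^2.\tag{6}$$

In case (HJ), let $H$ vanish outside the ball of radius $r_0$, and put $u^\pm=\Pi a\pm3r_0e_1\mathbf 1_{\{|\Pi a|\le r_0\}}$. Then $H(u^\pm)=0$ and $R_a(u^+,\Pi a;\varphi)+R_a(u^-,\Pi a;\varphi)=0$. Averaging over the two choices gives $D_a(\varphi)\le\frac12\|a\|^2+\frac92r_0^2$.

For the second claim, let $\mathcal C\subset[0,\infty)\times\mathbb R^N$ be the closure of the image of $X$ under $(J,R_a(\cdot;p_1),\dots,R_a(\cdot;p_N))$. This set is convex. Indeed, given two pairs in $X$, use the first where the fractional part of $ix_1$ is less than $1/2$, and the second elsewhere. The indicator of this set converges weakly-$*$ to $1/2$ as the integer $i$ tends to infinity. Hence the images converge to the midpoint of the two original images.

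Let $(s^*,r^*)$ minimize the coercive function $s+|r|^2/(2\lambda N)$ on $\mathcal C$. The first-order condition gives
$$s+\frac{r\cdot r^*}{\lambda N}\ge s^*+\frac{|r^*|^2}{\lambda N}\ge\inf_X\mathcal L_a\qquad\text{for all }(s,r)\in\mathcal C.$$
Thus $\varphi=-(\lambda N)^{-1}\sum_nr_n^*p_n$ satisfies $D_a(\varphi)\ge\inf_X\mathcal L_a$.

(ii) By (i), $\mathcal L_{a_j}(u_j,b_j)\le V(a_j)+\delta_j\to V(a)$. Hence $(u_j,b_j)$ is bounded in $X$, and $R_{a_j}(u_j,b_j;p_n)^2\le C\lambda_jN_j\to0$ for each $n$. The residuals are equicontinuous on $C^\infty(\bar Q)$, so the sequence is an approximate solution for $a$. Since $\limsup_jJ(u_j,b_j)\le V(a)$, the claim follows from (4). In particular, least-norm sequences exist.

(iii) The functional $J-R_a(\cdot;\varphi)$ is the sum of $\frac12W(\tau)\|b-\beta\|^2$ and a term independent of $b$. This gives the first inequality in (5). Along a least-norm sequence, $\Gamma_a(u_j,b_j;\varphi)\to V(a)-D_a(\varphi)$, which can be made arbitrarily small by the choice of $\varphi$. Hence $(b_j)$ is a Cauchy sequence, and its limit is the same for all least-norm sequences. Passing to the limit gives the second inequality. $\square$

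### Proof of Lemma 6

We may assume $D_a(\varphi)>-\infty$. The part of $J-R_a(\cdot;\varphi)$ that depends on $u$ is $\int_QI(u)$, where
$$I(v)=\frac w2|v|^2-w\,v\cdot\psi+W\,B(v),$$
$$B(v)=v\cdot(\partial_t+\nu\Delta)\psi+f(v):\nabla\psi-\frac1Wv\cdot(\varphi-\Pi\varphi).$$
Replace $u$ by $\psi$ wherever $I(u)>I(\psi)$, and replace $b$ by $\beta=\varphi(\tau)/W(\tau)$. The definition of $D_a$ then gives
$$\int_Q\big(I(u)-I(\psi)\big)_++\frac{W(\tau)}2\|b-\beta\|^2\le\Gamma_a(u,b;\varphi).$$
We have $I(u)-I(\psi)=\frac w2|u-\psi|^2+W(B(u)-B(\psi))$. Since $0\le\chi/W\le1/W(\tau)$ and $w/W\ge1/\epsilon$, it follows that
$$\int_Q\chi\Big(\frac{|u-\psi|^2}{2\epsilon}+B(u)-B(\psi)\Big)+\frac{\chi(\tau)}2\|b-\beta\|^2\le\frac{\Gamma_a(u,b;\varphi)}{W(\tau)}.\tag{7}$$
The definition of $R_a$ and an integration by parts give, respectively,
$$\int_Q\chi B(u)=\chi(\tau)\langle b,\beta\rangle-\chi(0)\langle a,\psi(0)\rangle-\int_0^\tau\chi'\langle u,\psi\rangle\,dt-R_a(u,b;\chi\varphi/W),$$
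$$\int_Q\chi B(\psi)=\frac{\chi(\tau)}2\|\psi(\tau)\|^2-\frac{\chi(0)}2\|\psi(0)\|^2-\int_0^\tau\Big[\frac{\chi'}2\|\psi\|^2+\nu\chi\|\nabla\psi\|^2\Big]dt.$$
We insert these identities into (7) and use
$$\begin{aligned}\langle u,\psi\rangle-\tfrac12\|\psi\|^2&=\tfrac12\|u\|^2-\tfrac12\|u-\psi\|^2,\\\langle a,\psi(0)\rangle-\tfrac12\|\psi(0)\|^2&\le\tfrac12\|a\|^2,\\\langle b,\beta\rangle-\tfrac12\|\psi(\tau)\|^2+\tfrac12\|b-\beta\|^2&\ge\tfrac12\|b\|^2.\end{aligned}$$
The last inequality holds because $\psi(\tau)=\Pi\beta$. Along the least-norm sequence, the residual tends to $0$, $b_j\to Sa$, and $\Gamma_a\to V(a)-D_a(\varphi)$. This proves the inequality. Taking $\chi=1$ and $D_a(\varphi)\to V(a)$ gives $\|Sa\|\le\|a\|$. $\square$

### Proof of Theorem 7

In Steps 1–3, we work on one window with datum $a\in L^2$ and a least-norm sequence $(u_j,b_j)$. Put $e=\|a\|^2-\|Sa\|^2$ and $L_1=\sqrt{1+L^2}$.

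*Step 1: nearly optimal multipliers.* Let
$$g(t,\xi)=\min_{v\in\mathbb R}\Big[\frac{w(t)}2v^2+F(v)\cdot\xi\Big].$$
Since $|F(v)|\le L_1|v|$, the minimizers satisfy $|v|\le C|\xi|$. The function $g$ is continuous, concave in $\xi$, and satisfies $-C|\xi|^2\le g\le0$. Pointwise minimization gives
$$D_a(\varphi)=\langle a,\varphi(0)\rangle-\frac{\|\varphi(\tau)\|^2}{2W(\tau)}+\int_Qg(t,\bar\nabla\varphi).\tag{8}$$
This formula extends $D_a$ continuously to $H^1(Q)$, with the same supremum $V(a)$. By density, the second inequality in (5) and Lemma 6 with $\chi=1$ remain valid for $\varphi\in H^1(Q)$.

For $\kappa>0$, let $\varphi_\kappa$ maximize $D_a(\varphi)-\frac\kappa2\|\bar\nabla\varphi\|_Q^2$ on $H^1(Q)$. A maximizer exists because this functional is concave and continuous, and it tends to $-\infty$ at infinity by the bound $\|\varphi(t)\|\le\|\varphi(\tau)\|+\sqrt\tau\|\partial_t\varphi\|_Q$.

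The maximum value tends to $V(a)$ as $\kappa\to0$, and $D_a(\varphi_\kappa)\le V(a)$. Hence $D_a(\varphi_\kappa)\to V(a)$ and $\kappa\|\bar\nabla\varphi_\kappa\|_Q^2\to0$. With $\psi_\kappa=\varphi_\kappa/W$, we obtain from (5) and Lemma 6 that
$$\psi_\kappa(\tau)\to Sa,\qquad\sqrt\kappa\,\|\varphi_\kappa\|_{H^1}\to0,\qquad\limsup_j\|u_j-\psi_\kappa\|_Q^2\le\epsilon e+o(1).\tag{9}$$
Here and below, $o(1)$ refers to $\kappa\to0$. By Proposition 2, there is $M_\kappa\in L^2$ with $M_\kappa\in\partial_\xi g(t,\bar\nabla\varphi_\kappa)$ a.e. such that
$$\langle\psi_\kappa(\tau),\zeta(\tau)\rangle-\langle a,\zeta(0)\rangle=\int_Q(M_\kappa-\kappa\bar\nabla\varphi_\kappa)\cdot\bar\nabla\zeta\qquad\text{for all }\zeta\in H^1(Q).\tag{10}$$

*Step 2: pointwise dissipation.* Fix a point of $Q$, and let $v$ attain the minimum in $g(t,\bar\nabla\varphi_\kappa)$. Compare $v$ with $\psi_\kappa$, using $\bar\nabla\varphi_\kappa=W\bar\nabla\psi_\kappa-(w\psi_\kappa,0)$. This gives
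$$\frac w2(v-\psi_\kappa)^2\le W\big(F(\psi_\kappa)-F(v)\big)\cdot\bar\nabla\psi_\kappa.$$
Thus $Z=F(\psi_\kappa)-F(v)$ satisfies $|Z|^2\le2\epsilon L_1^2Z\cdot\bar\nabla\psi_\kappa$. The set of vectors $Z$ with this property is convex. By Danskin's formula, $Z_\kappa:=F(\psi_\kappa)-M_\kappa$ therefore satisfies
$$|Z_\kappa|^2\le2\epsilon L_1^2\,Z_\kappa\cdot\bar\nabla\psi_\kappa\qquad\text{a.e.}\tag{11}$$

*Step 3: entropy inequalities.* Let $\eta\in C^2(\mathbb R)$ be convex with bounded $\eta''$. Put $\Phi_\eta=(\eta,q)$, where $q'=\eta'f'$. For $0\le\chi\in C^1(\bar Q)$, take $\zeta=\eta'(\psi_\kappa)\chi$ in (10). By (9), the term containing $\kappa\bar\nabla\varphi_\kappa$ is $o(1)$. The chain rule gives
$$\int_QF(\psi_\kappa)\cdot\bar\nabla\zeta=\Big[\langle\psi_\kappa,\zeta\rangle-\langle\eta(\psi_\kappa),\chi\rangle\Big]_{t=0}^{t=\tau}+\int_Q\Phi_\eta(\psi_\kappa)\cdot\bar\nabla\chi.$$
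At $t=0$, we use $\eta(\psi_\kappa)+\eta'(\psi_\kappa)(a-\psi_\kappa)\le\eta(a)$. We obtain
$$\begin{aligned}\langle\eta(\psi_\kappa(\tau)),\chi(\tau)\rangle&-\langle\eta(a),\chi(0)\rangle+\int_Q\chi\,\eta''(\psi_\kappa)Z_\kappa\cdot\bar\nabla\psi_\kappa\\&\le\int_Q\big(\Phi_\eta(\psi_\kappa)-\eta'(\psi_\kappa)Z_\kappa\big)\cdot\bar\nabla\chi+o(1).\end{aligned}\tag{12}$$
The integral on the left is nonnegative by (11). The choice $\eta=v^2/2$ and $\chi=1$ gives $\|Z_\kappa\|_Q^2\le\epsilon L_1^2e+o(1)$.

Suppose that $u_j\rightharpoonup\bar u$ in $L^2(Q)$. Then
$$\limsup_j\|u_j-\psi_\kappa\|_Q^2=\limsup_j\|u_j-\bar u\|_Q^2+\|\bar u-\psi_\kappa\|_Q^2.$$
By (9), it follows that
$$\limsup_j\|u_j-\bar u\|_Q^2\le\epsilon e,\qquad\|\bar u-\psi_\kappa\|_Q^2\le\epsilon e+o(1).$$
Along a sequence $\kappa\to0$, the functions $L_1|\psi_\kappa-\bar u|+|Z_\kappa|$ converge weakly to some $\alpha\ge0$ with $\|\alpha\|_Q\le2L_1\sqrt{\epsilon e}$. The function $\alpha$ does not depend on $\eta$ or $\chi$. If $|\eta'|\le1$, then $\Phi_\eta$ is $L_1$-Lipschitz, and (12) yields
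$$\langle\eta(Sa),\chi(\tau)\rangle-\langle\eta(a),\chi(0)\rangle\le\int_Q\big[\Phi_\eta(\bar u)\cdot\bar\nabla\chi+\alpha|\bar\nabla\chi|\big].\tag{13}$$
By approximation, (13) also holds for $\eta=|\cdot-c|$ and $\Phi_\eta=\Phi(\cdot,c)$.

*Step 4: doubling of variables.* This step follows Kuznetsov [20]. Pass to a subsequence that realizes the upper limit in the theorem and converges weakly to $\bar u$ in $L^2(Q_T)$. The numbers $e$ of the $K$ windows sum to at most $\|u_0\|^2$. Concatenating the functions $\alpha$, we get
$$\limsup_j\|u^j-\bar u\|_{Q_T}\le\sqrt\epsilon\|u_0\|,\qquad\|\alpha\|_{Q_T}\le2L_1\sqrt\epsilon\|u_0\|.\tag{14}$$
For $\chi\ge0$ with $\chi(T)=0$, the sum of (13) over the windows is
$$0\le\langle|u_0-c|,\chi(0)\rangle+\int_{Q_T}\big[\Phi(\bar u,c)\cdot\bar\nabla\chi+\alpha|\bar\nabla\chi|\big].$$

Let $\rho$ be a smooth probability density supported in $(0,r)\times\{|y|<r\}$ and periodized in space, with $\int|\bar\nabla\rho|\le C_d/r$. We take $c=u_*(s,y)$ and $\chi(t,x)=(T-t)\rho(s-t,y-x)$, and integrate over $(s,y)$. Four terms arise.

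- The initial term is at most $T\omega(r)$.
- The term in which the derivative falls on $T-t$ is at most $T\omega(r)-\|\bar u-u_*\|_{L^1(Q_T)}$.
- The term in which the derivative falls on $\rho$ is nonpositive. This follows from $\bar\nabla_{t,x}\rho=-\bar\nabla_{s,y}\rho$, the symmetry of $\Phi$, and Proposition 1 with the constant $\bar u(t,x)$.
- The term containing $\alpha$ is at most $(1+C_dT/r)\|\alpha\|_{L^1(Q_T)}$.

Therefore,
$$\|\bar u-u_*\|_{L^1(Q_T)}\le2T\omega(r)+(1+C_dT/r)\|\alpha\|_{L^1(Q_T)}.$$
The stated bound follows from (14), the Cauchy–Schwarz inequality, and $r\le T$. By Proposition 1, $\omega(r)\to0$ as $r\to0$, and $\omega(r)\le(1+L)r\,\mathrm{TV}(u_0)$. The remaining claims follow with $r=\epsilon^{1/4}$. $\square$

### Proof of Theorem 8

*Step 1: contraction.* A translate of a least-norm sequence is a least-norm sequence for the translated datum. Hence $S$ commutes with translations.

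Subtract the equations (10) for $a$ and $\tilde a$, and test with $\zeta=\vartheta(\varphi_\kappa-\tilde\varphi_\kappa)$, where $\vartheta(s)=\tanh(s/\varsigma)$. Concavity of $g$ gives $(M_\kappa-\tilde M_\kappa)\cdot\bar\nabla(\varphi_\kappa-\tilde\varphi_\kappa)\le0$. Since $\vartheta'\ge0$ and $|\vartheta|\le1$, we get
$$\langle\psi_\kappa(\tau)-\tilde\psi_\kappa(\tau),\zeta(\tau)\rangle\le\langle a-\tilde a,\zeta(0)\rangle\le\|a-\tilde a\|_1.$$
Letting $\varsigma\to0$ and then $\kappa\to0$ proves the contraction property.

*Step 2: exactness for smooth data.* This is the consistency argument of [3, 29]. We may assume $\Lambda>0$. Let $a$ be smooth with $|\nabla a|\le1/(\Lambda(\tau+\epsilon))$. The relation $v=a(x-tf'(v))$ defines a $C^1$ solution on $\bar Q$, and
$$|\nabla v|\le\frac{\|\nabla a\|_\infty}{1-\tau\Lambda\|\nabla a\|_\infty}\le\frac1{\Lambda\epsilon}.$$
Put $\varphi=Wv$. At each point, the function $s\mapsto\frac w2s^2+F(s)\cdot\bar\nabla\varphi$ has second derivative $w+Wf''(s)\cdot\nabla v\ge0$. Its first derivative vanishes at $s=v$. Hence $D_a(\varphi)=J(v,v(\tau))$, and the constant sequence $(v,v(\tau))$ is a least-norm sequence. Thus $Sa=Ea$, where $E$ is the entropy solution operator at time $\tau$.

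*Step 3: comparison with a smoothed evolution.* We may assume $u_0\ne0$. Put $r=\Lambda\|u_0\|_\infty(\tau+\epsilon)$, $v_0=u_0$, and $v_{k+1}=EG_rv_k$. Then $|v_k|\le\|u_0\|_\infty$ and $|\nabla G_rv_k|\le\|u_0\|_\infty/r$. By Step 2, we also have $v_{k+1}=SG_rv_k$.

Let $P$ be either $S$ or $E$, and put $\Delta_k(y)=\|P^ku_0-v_k(\cdot+y)\|_1$. Let $\xi_1,\xi_2,\dots$ be independent centered Gaussian vectors with covariance $r^2I$. Since $P$ is an $L^1$ contraction that commutes with translations,
$$\Delta_{k+1}(y)\le\|P^ku_0-(G_rv_k)(\cdot+y)\|_1\le\mathbb E\,\Delta_k(y+\xi_{k+1}).$$
Therefore,
$$\Delta_k(0)\le\mathbb E\,\Delta_0(\xi_1+\dots+\xi_k)\le\mathrm{TV}(u_0)\,r\sqrt{dk}.$$
Adding the bounds for $P=S$ and $P=E$ proves the theorem. $\square$

### Proof of Theorem 9

Fix $i$ with $\epsilon_i\le1$, and drop it from the notation. The constants below do not depend on $i$. On the window with datum $a=S^ku_0$, choose a test function with $V(a)-D_a(\varphi)\le\epsilon W(\tau)/K$. Let $\psi$ be the concatenation of the rescaled multipliers. Summing Lemma 6 gives, for smooth $\chi:[0,T]\to[0,1]$,
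$$\limsup_j\int_0^T\Big[\chi\Big(\frac{\|u^j-\psi\|^2}{2\epsilon}+\nu\|\nabla\psi\|^2\Big)-\frac{\chi'}2\big(\|u^j\|^2-\|u^j-\psi\|^2\big)\Big]dt\le\frac{\chi(0)}2\|u_0\|^2+\epsilon.\tag{15}$$
The choices $\chi=1$ and $\chi=1-t/T$ give
$$\limsup_j\|u^j-\psi\|_{Q_T}\le C\sqrt\epsilon,\qquad\|\nabla\psi\|_{Q_T}\le C,\qquad\limsup_j\|u^j\|_{Q_T}\le C.$$

Pass to a subsequence in $j$ that realizes the upper limit in the theorem and converges weakly to $\bar u$. Then
$$\|\bar u-\psi\|_{Q_T}\le C\sqrt\epsilon,\qquad\limsup_j\|u^j-\bar u\|_{Q_T}\le C\sqrt\epsilon.\tag{16}$$
In particular, $\limsup_j\|u^j\otimes u^j-\bar u\otimes\bar u\|_{L^1(Q_T)}\le C\sqrt\epsilon$.

Test functions with $\Pi\varphi=0$ show that $\bar u$ is divergence-free. For divergence-free $\phi$, we sum the residuals over the windows. The interface terms cancel in the limit, and we find that $\bar u$ satisfies (1) up to an error $C\sqrt\epsilon\|\nabla\phi\|_\infty$. From (15) and (16), we also get
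$$\int_0^T\Big[\nu\chi\|\nabla\psi\|^2-\frac{\chi'}2\|\bar u\|^2\Big]dt\le\frac{\chi(0)}2\|u_0\|^2+C\sqrt\epsilon\,(1+\|\chi'\|_\infty).\tag{17}$$

Now restore the index $i$. By the approximate form of (1), each spatial Fourier coefficient of $\bar u_i$ is bounded in $BV(0,T)$. It is therefore precompact in $L^2(0,T)$. By (16) and the bound on $\nabla\psi_i$, the part of $\bar u_i$ with frequencies above $n$ has $L^2(Q_T)$ norm at most $C/n+C\sqrt{\epsilon_i}$.

Consequently, every subsequence of $(\bar u_i)$ has a further subsequence that converges strongly in $L^2(Q_T)$ to some $u$. Along it, $\psi_i\to u$ and $\nabla\psi_i\rightharpoonup\nabla u$. The limit satisfies (1). It satisfies (2) by (17) and weak lower semicontinuity. Hence $u\in\mathrm{LH}(u_0)$, and the distance from $\bar u_i$ to $\mathrm{LH}(u_0)$ tends to $0$. The theorem follows from (16). $\square$

### Proof of Theorem 10

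We may assume $\Lambda>0$. Pass to a subsequence that realizes the upper limit and satisfies $u^j\rightharpoonup\bar u$ in $L^2$ and $H(u^j)\rightharpoonup\bar H$ weakly-$*$ in $L^\infty$. Put $U(t)=U_0-\int_0^t\bar H\,ds$. Then $U^j(t)\rightharpoonup U(t)$ weakly-$*$ for every $t$.

Test functions with $\Pi\varphi=0$ show that $\bar u(t)\in\mathcal H$. Since $\operatorname{div}\Pi\varphi=\operatorname{div}\varphi$, the limit of the residuals gives $\partial_t\bar u+\nabla\bar H=0$ on each window, with initial value $S^ku_0$ and terminal value $S^{k+1}u_0$. Therefore $\bar u=\nabla U$ and $S^ku_0=\nabla U(k\tau)$. In particular, $U\in H^1(Q_T)$ and $U(k\tau)\in H^1(\mathbb T^d)$.

*Step 1: comparison on one window.* Shift the window to $(0,\tau)$. Let $P\in C^2(\bar Q)$ solve $\partial_tP+H(\nabla P)=0$, with $|\nabla^2P|\le1/(3d\Lambda\epsilon)$. We claim that $U(0)\le P(0)$ implies $U(\tau)\le P(\tau)$, and that the same holds with both inequalities reversed.

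Put $Y=(U-P)_+$, so that $Y(0)=0$. Let $\tilde u_j=\nabla P$ on $\{U>P\}$ and $\tilde u_j=u^j$ elsewhere, and let $\tilde b=\nabla(U-Y)(\tau)$. Then
$$\tilde u_j\rightharpoonup\nabla(U-Y),\qquad H(\tilde u_j)\rightharpoonup-\partial_t(U-Y).$$
Hence $(\tilde u_j,\tilde b)$ is an approximate solution for the same datum. Writing $b_j$ for the terminal value of the network, we obtain from (4) that
$$\limsup_j\big[J(u^j,b_j)-J(\tilde u_j,\tilde b)\big]\le0.\tag{18}$$

Put $\mu=W/(\epsilon\Lambda w)\in(0,1/\Lambda]$ and $B=\nabla P+\mu(\nabla H)(\nabla P)$. The function $v\mapsto\frac12|v|^2+\mu H(v)$ is convex, so
$$\frac12|u^j|^2-\frac12|\nabla P|^2\ge B\cdot(u^j-\nabla P)-\mu\big(H(u^j)-H(\nabla P)\big).$$
On $\{U>P\}$, the right-hand side converges weakly to $B\cdot\nabla Y+\mu\partial_tY$. For the terminal term, we have $b_j\to\nabla U(\tau)$ and
$$\frac12\|\nabla U(\tau)\|^2-\frac12\|\tilde b\|^2\ge\langle\nabla P(\tau),\nabla Y(\tau)\rangle.$$
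Thus (18) and an integration by parts give
$$\begin{aligned}0&\ge\int_Qw\,(B\cdot\nabla Y+\mu\partial_tY)+W(\tau)\langle\nabla P(\tau),\nabla Y(\tau)\rangle\\&=\int_Qw\Big(\frac1{\epsilon\Lambda}-\operatorname{div}B\Big)Y+W(\tau)\Big\langle\frac1{\epsilon\Lambda}-\Delta P(\tau),Y(\tau)\Big\rangle.\end{aligned}$$
Both $|\operatorname{div}B|$ and $|\Delta P|$ are at most $2d|\nabla^2P|\le2/(3\epsilon\Lambda)$. Hence $Y(\tau)=0$. For the reversed inequality, use $Y=\min(U-P,0)$, the set $\{U<P\}$, and $-\mu$ in place of $\mu$.

*Step 2: a barrier that is preserved across windows.* Put
$$\gamma=\frac1{\Lambda(\tau+3d\epsilon)},\qquad P_0(x)=\frac\gamma{4\pi^2}\sum_{i=1}^d(1-\cos2\pi x_i),\qquad c_0=\frac{\pi^2L_0^2}{8\gamma}.$$
We have $|\nabla^2P_0|\le\gamma$. The method of characteristics gives a $C^2$ solution $P$ on $\bar Q$ with datum $P_0$, and
$$|\nabla^2P|\le\frac\gamma{1-\tau\Lambda\gamma}=\frac1{3d\Lambda\epsilon}.$$
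We prove by induction that, for a.e. $x$ and all $y$,
$$U(k\tau,x)\le U_*(k\tau,y)+P_0(x-y)+c_0.\tag{19}$$
For $k=0$, this follows from $P_0(x)+c_0\ge2\gamma|x|^2/\pi^2+c_0\ge L_0|x|$, where $|x|$ is the distance to $0$ on the torus.

Assume (19) for $k$. We apply Step 1 for each $y$ in a countable dense set and use continuity in $y$. For a.e. $x$ and all $y$, this gives
$$U((k+1)\tau,x)\le U_*(k\tau,y)+P(\tau,x-y)+c_0.$$
Fix such an $x$. The function
$$(t,y)\mapsto U((k+1)\tau,x)-c_0-P(\tau-t,x-y)$$
is a classical solution of the Hamilton–Jacobi equation. At $t=0$, it lies below $U_*(k\tau,\cdot)$. At $t=\tau$, it therefore lies below $U_*((k+1)\tau,\cdot)$. This is (19) for $k+1$.

Taking $y=x$ gives $U(k\tau)\le U_*(k\tau)+c_0$. The same argument with $-P_0$, $-c_0$, and reversed inequalities gives the lower bound. Finally, $c_0\le2\Lambda L_0^2(\tau+3d\epsilon)$. $\square$

### Proof of Theorem 11

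Assume $\tau\le1/2$, and put $A=\|u_0\|+1$. We first consider one window whose datum satisfies $\|a\|\le A$ and $\|\nabla a\|\le A/\ell$. We show that, with probability at least $1-\ell$, every $\delta$-minimizer $(u,b)$ satisfies
$$\|b-Sa\|\le C\ell.\tag{20}$$

For the flat weight, $W(\tau)=1/2$ and the function $g$ in (8) does not depend on $t$. For $\xi=(\xi_0,\xi')$, it satisfies
$$-\tau(|\xi_0|+L|\xi'|)^2\le g(\xi)\le-\tau(|\xi_0|-L|\xi'|)_+^2.\tag{21}$$

*Step 1: a multiplier with polynomial bounds.* Choose a test function $\varphi^0$ with $D_a(\varphi^0)\ge\max\{0,V(a)-\ell^2\}$. By (6), $\|\varphi^0(0)\|\le2A$. By (8),
$$\|\varphi^0(\tau)\|^2-\int_Qg(\bar\nabla\varphi^0)\le2A^2.$$
Lemma 6 with $\chi=1$ and the bound $V(a)\le A^2/2$ give $\|\varphi^0\|_Q\le C$.

Put $\varphi^1=G_{\ell^3}\varphi^0$. By Jensen's inequality, this smoothing does not decrease the last two terms of (8). It changes the first term by at most $2A\|a-G_{\ell^3}a\|\le2A^2\ell^2$. Hence $D_a(\varphi^1)\ge V(a)-C\ell^2$. The smoothing and the upper bound in (21) also give
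$$\|\nabla\varphi^1\|_Q+\|\nabla\varphi^1(\tau)\|\le C\ell^{-3},\qquad\|\partial_t\varphi^1\|_Q\le L\|\nabla\varphi^1\|_Q+C\tau^{-1/2}\le C\ell^{-3}.$$

Extend $\varphi^1$ by $\varphi^1(\tau)$ on $[\tau,2\tau]$ and by zero outside $[0,2\tau]$. For $0\le s\le\ell^{10}$, the bound $g\le0$ and the lower bound in (21) give
$$D_a(\varphi^1(\cdot+s))\ge D_a(\varphi^1)-A\sqrt s\,\|\partial_t\varphi^1\|_Q-s\tau L^2\|\nabla\varphi^1(\tau)\|^2\ge V(a)-C\ell^2.$$
Let $\varphi$ be the average of these time shifts against a fixed smooth density rescaled to $(0,\ell^{10})$. It is a mollification, at scale $\ell^{10}$ in time and $\ell^3$ in space, of a function of $L^2$ norm at most $C$. Using also the concavity of $D_a$, we obtain
$$D_a(\varphi)\ge V(a)-C\ell^2,\qquad\|\varphi\|_{L^2(\mathbb R\times\mathbb T^d)}\le C,\qquad\|\varphi\|_{H^2(\mathbb R\times\mathbb T^d)}\le C\ell^{-20}.$$

*Step 2: sampling.* Let $Q_1=(0,1)\times\mathbb T^d$ and $\hat\varphi=\frac3N\sum_n\varphi(z_n)p_{z_n}$. On $Q_1$, the mean $\mathbb E\hat\varphi$ is the mollification of $\varphi$ at scale $h$. Therefore,
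$$\|\varphi-\mathbb E\hat\varphi\|_{H^1(Q_1)}\le Ch\ell^{-20}\le C\ell^2,\qquad\mathbb E\|\hat\varphi-\mathbb E\hat\varphi\|_{H^1(Q_1)}^2\le\frac{Ch^{-d-3}}N\le C\ell^5.$$
By Markov's inequality, with probability at least $1-\ell$,
$$\|\varphi-\hat\varphi\|_{H^1(Q_1)}\le C\ell^2,\qquad\frac1N\sum_n\varphi(z_n)^2\le\frac C\ell.$$

Let $(u,b)$ be a $\delta$-minimizer. Proposition 5(i) gives $\mathcal L_a(u,b)\le V(a)+\ell^2\le C$. Hence $\|u\|_Q+\|b\|\le C$, and the trace inequality gives $|R_a(u,b;\zeta)|\le C\|\zeta\|_{H^1(Q_1)}$. By the Cauchy–Schwarz inequality, we also have $|R_a(u,b;\hat\varphi)|\le C\sqrt{\lambda/\ell}\le C\ell^2$.

It follows that $|R_a(u,b;\varphi)|\le C\ell^2$, and so $\Gamma_a(u,b;\varphi)\le C\ell^2$. The two inequalities in (5) now give (20).

*Step 3: iteration.* The points drawn for a window are independent of its datum. If $\|b_k\|\le A$, then $a=G_\ell b_k$ satisfies the hypotheses of (20). When (20) holds, Lemma 6 gives $\|b_{k+1}\|\le\|b_k\|+C\ell$. Since $K\ell\le T\tau$, the bound $\|b_k\|\le A$ persists for all $k\le K$ if $\tau_0$ is small. Thus (20) holds in all windows with probability at least $1-K\ell$.

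By Theorem 8, $\|G_\ell S^ku_0-S^ku_0\|_1\le\sqrt d\,\ell\,\mathrm{TV}(u_0)$, and
$$\|b_{k+1}-S^{k+1}u_0\|_1\le C\ell+\|G_\ell b_k-S^ku_0\|_1\le C\ell+\|b_k-S^ku_0\|_1.$$
Hence $\|b_k-S^ku_0\|_1\le CT\tau$ for all $k\le K$. The error bound of Theorem 8 completes the proof. $\square$
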